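# The Detection Threshold for Planted Givens Factorizations

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many random Givens rotations must be multiplied before low-degree polynomials and bounded-depth circuits can no longer tell the product from a Haar matrix. In dimension $d$, the answer is $(c_*+o(1))\,d\ln d$ for an explicit constant $c_*\approx5.3328$. Below this threshold, the largest matrix entry reveals the planted factorization. Above it, the law of the product is close in total variation to a law that matches the Haar moments exactly up to degree $d^\delta$. It follows that no polynomial of comparable degree separates the two distributions. When the entries are read with a small amount of noise, the same threshold holds for bounded-depth circuits of size $\exp(d^\delta)$. All bounds are unconditional.

## 1. Introduction

A product of $K$ Givens rotations can be applied to a vector in $O(K)$ operations, so it is useful to recognize such products among dense orthogonal matrices. Frerix and Bruna (2019) showed that a Haar matrix has no good approximation with $o(d^2/\log d)$ factors. Exhaustive search therefore detects a planted product of $K$ random factors throughout that range. Their coordinate descent method, however, lost its effectiveness near $K=d\log_2d$. They suggested a gap between the statistical and the computational problem, and asked for the precise threshold $K(d)$ for efficient detection.

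An unconditional proof of such a gap for all polynomial-time algorithms would imply $\mathsf P\neq\mathsf{NP}$. In this paper, we answer the question for two standard restricted classes of tests. Define

$$
\psi(p)=2-\frac{4\,\Gamma(p+\frac12)}{\sqrt\pi\,\Gamma(p+1)},\qquad c_*=\min_{p>1}\frac{1+p}{\psi(p)}\approx5.3328 .
$$

For $K=c\,d\ln d$ we prove the following, where $\delta>0$ does not depend on $d$.

- If $c<c_*$, one pass over the matrix detects the planted model (Theorem 1).
- If $c>c_*$, changing the planted law by $d^{-\delta}$ in total variation makes all its moments up to degree $d^\delta$ equal to the Haar moments (Theorem 2).
- If $c>c_*$ and the entries carry relative noise $d^{-\delta}$, bounded-depth circuits of size $\exp(d^\delta)$ have vanishing advantage (Theorem 3).

Thus the largest entry is an optimal statistic, to leading order in $K$, in both classes.

The main difficulty is that the moments of the planted law itself are far from the Haar moments. For example, the first row is never rotated with probability about $d^{-2c}$, and this event alone ruins the high moments of $U_{11}$. Such events must be removed without destroying the cancellations that make the remaining moments small. To do so, we cut the product into six pieces and attach a weight to each coordinate at each cut. We then condition only on an event that leaves coordinates of equal weight exchangeable. This residual symmetry suffices to control all degrees up to $d^\delta$ with the same weights.

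Throughout, $d$ is sufficiently large, and $C$ denotes constants independent of $d$.

## 2. Related Work

The planted model is Kac's walk on $SO(d)$ (Kac, 1956; Hastings, 1970). Its law is singular for $K<d(d-1)/2$. Recent preprints give total variation mixing after $O(d^2\log d)$ steps (Pillai and Smith, 2026) and $O(d^2)$ steps (Jiang, 2026).

Vaikuntanathan and Zamir (2026) conjectured that the walk is pseudorandom after $d\,\mathrm{polylog}(d)$ steps. The closest result to ours is due to Pillai, Smith and Vaikuntanathan (2026). They show that polynomials of degree $k$ fail when $K=\omega(dk(k+\log d)\log d)$. That condition does not reach $K=O(d\log d)$ for any $k$. We treat degree $d^\delta$ at this scale and find the exact constant.

For a single column, Jain and Mizgerd (2026) proved total variation cutoff at $C_{\rm BRW}\,d\ln d$, where $C_{\rm BRW}=\min_{p>1} p/\psi(p)\approx3.8916$. They use a blockwise comparison with a branching random walk and a drift estimate for $p$-th moments. Our Lemmas 1 and 7 are arguments of the same two kinds. The additional $1$ in the numerator of $c_*$ reflects the choice among $d$ columns. The new task here is to control tests that combine all columns.

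Correcting approximate moment matching to exact matching goes back to Alon, Goldreich and Mansour (2003), and to Alon and Lovett (2013) for groups. Our use of duality and hypercontractivity follows the approach of O'Donnell and Zhao (2018) on the cube. Averaging over signs and permutations is also central to the design construction of Metger et al. (2024). Our circuit bound adapts Braverman's (2010) argument to Haar measure, whose entries are not independent. For the low-degree method we refer to Wein (2025), and for its limitations to Buhai et al. (2025).

## 3. Planted Models and Orthogonal Designs

Let $\mu$ be Haar measure on $SO(d)$. The *$K$-planted distribution* $\nu_K$ is the law of $G_K\cdots G_1$, where the independent Givens factors have uniform coordinate planes and uniform angles.

A *design of order $D$* is a probability measure $\zeta$ on $SO(d)$ with $\mathbb E_\zeta f=\mathbb E_\mu f$ for every polynomial $f$ of degree at most $D$ in the entries. Put

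$$
\Delta_D(\nu)=\min\{\|\nu-\zeta\|_{\rm TV}:\zeta\text{ is a design of order }D\}.
$$

Multiplying a design by an independent rotation gives a design. Hence $\Delta_D(\nu_K)$ is non-increasing in $K$.

For a uniform angle $\alpha$, we have $\psi(p)=2-4\,\mathbb E|\cos\alpha|^{2p}$. So $\psi$ is strictly concave, with $\psi(2)=\frac12$, $\psi(3)=\frac34$ and $\psi(4)=\frac{29}{32}$. The function $(1+p)\psi'(p)-\psi(p)$ is strictly decreasing and equals $10\ln2-\frac{83}{12}>0$ at $p=3$. Also, $(1+p)/\psi(p)$ is larger at $4$ than at $3$. The minimizer $p_*$ is therefore unique and lies in $(3,4)$. Stationarity and concavity give

$$
\psi'(p_*)=\psi(p_*)-p_*\psi'(p_*)=\frac1{c_*},\qquad \psi(p_*)\le\frac{p_*}4<1,\qquad 5<c_*<\frac{16}3. \tag{1}
$$

We use some standard harmonic analysis (Goodman and Wallach, 2009). Let $\mathcal V_k\subset L^2(\mu)$ consist of the polynomials of degree at most $k$ that are orthogonal to all polynomials of smaller degree. It is spanned by the matrix coefficients of the irreducible representations that first occur in the $k$-th tensor power.

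Regard $X_{ij}=e_ie_j^T-e_je_i^T$ as a derivative on the group, and put $\mathcal L=-\sum_{i<j}X_{ij}^2$. The highest weights belonging to $\mathcal V_k$ satisfy $\sum_i|\lambda_i|=k$, and their eigenvalues are $\sum_{i\le d/2}|\lambda_i|(|\lambda_i|+d-2i)$. Since the $|\lambda_i|$ are non-increasing,

$$
kd/2\le\mathcal L\le k(d+k-2)\quad\text{on }\mathcal V_k. \tag{2}
$$

Finally, the even moments of $\sqrt d\,U_{ij}$ under $\mu$ are at most those of a standard Gaussian. In particular,

$$
\mathbb E_\mu(dU_{ij}^2)^m\le(2m)^m. \tag{3}
$$

## 4. Detection Below the Threshold

We follow a slowly shrinking population of large entries. Call a row *$a$-heavy* if it contains an entry whose square is at least $a$. For now, let the factors arrive at the times of a Poisson process of rate $d$, so that each row is hit at rate $2$.

**Lemma 1.** *Fix $w>1/c_*$ and $\gamma>0$. There is a constant $\tau>0$ with the following property, where $\vartheta=e^{-w\tau}$. If a matrix has at least $n$ rows that are $a$-heavy, with $d^\gamma\le n\le d^{1-\gamma}$, then after time $\tau$ it has at least $2\vartheta n$ rows that are $\vartheta a$-heavy, with probability $1-O(d^{-\gamma})$.*

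*Proof.* Consider a fragmentation process that starts from a unit mass. Each mass splits at rate $2$ in proportions $\cos^2\alpha$ and $\sin^2\alpha$. The masses $x$ at time $\tau$ satisfy $\mathbb E\sum x^s=e^{-\tau\psi(s)}$. Let $N\le1/\vartheta$ count the masses that are at least $\vartheta$.

Write $v=1/c_*$ and $w=v+4\epsilon$. The probability measure

$$
e^{\tau\psi(p_*)}\,\mathbb E\sum x^{p_*}\mathbf 1\{-\ln x\in\cdot\,\}
$$

has mean $\tau\psi'(p_*)=v\tau$ and variance $O(\tau)$. For large $\tau$, it gives mass at least $\frac12$ to $[(v-\epsilon)\tau,(v+\epsilon)\tau]$. By (1), and because $p_*<4$, a large enough $\tau$ gives

$$
\mathbb EN\ge\tfrac12e^{-\tau\psi(p_*)+p_*(v-\epsilon)\tau}=\tfrac12e^{-(v+p_*\epsilon)\tau}\ge4\vartheta .
$$

Now mark $n$ heavy rows, and choose a column $j_b$ containing a large entry of each marked row $b$. The cone $\mathcal C_b$ starts as $\{b\}$. Whenever a factor acts on a row of $\mathcal C_b$, its other row joins $\mathcal C_b$. We say that $b$ *fails* if this other row already belongs to some cone, including $\mathcal C_b$. Until then, $\mathcal C_b$ is disjoint from all other cones.

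Give row $b$ mass $1$. We maintain that a row of $\mathcal C_b$ with mass $x$ has squared entry at least $xa$ in column $j_b$. When a factor acts on this row, the two affected entries of that column become $r(\cos\alpha,\sin\alpha)$. Here $r^2\ge xa$, and $\alpha$ is uniform given the past. Assign the two rows the masses $x\cos^2\alpha$ and $x\sin^2\alpha$. Let $N_b$ count the final masses that are at least $\vartheta$, with $N_b=0$ if $b$ fails.

Until one of them fails, two marked rows $b,b'$ generate independent fragmentation processes. The rate of failure is at most

$$
\frac2{d-1}\big(|\mathcal C_b|+|\mathcal C_{b'}|\big)\sum_{e}|\mathcal C_e| .
$$

Each cone size is dominated by a Yule process of rate $2$, and so has a bounded second moment up to time $\tau$. Thus $(N_b,N_{b'})$ is within total variation $O(n/d)$ of two independent copies of $N$. The sum $\sum_bN_b$ has mean at least $3\vartheta n$ and variance $O(n+n^3/d)$. Chebyshev's inequality finishes the proof. ∎

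**Theorem 1.** *For every $c<c_*$ there is $\gamma>0$ such that, uniformly in $K\le cd\ln d$,*

$$
\nu_K\Big(\max_{i,j}U_{ij}^2\ge d^{-1+\gamma}\Big)\to1 .
$$

*Consequently, the test $\max_{i,j}|U_{ij}|\ge\ln d/\sqrt d$ distinguishes $\nu_K$ from $\mu$ with vanishing error, and $\Delta_D(\nu_K)\to1$ for a constant $D=D(c)$.*

*Proof.* Choose $w>1/c_*$ and $\gamma>0$ with $wc\le1-3\gamma$. Put $J=\max\{0,\lfloor(K/d-1)/\tau\rfloor\}$, so that $\vartheta^J\ge d^{-1+3\gamma}$. Starting from the identity, apply Lemma 1 successively with $n=\lceil\vartheta^j\lfloor d^{1-\gamma}\rfloor\rceil$ for $0\le j<J$. With probability $1-O(d^{-\gamma}\ln d)$, at least $d^\gamma$ rows are $d^{-1+\gamma}$-heavy at time $J\tau$.

With probability tending to one, the number of factors used by then lies in $[K-(\tau+2)d,K]$. The remaining factors miss any given row with probability bounded away from zero. These events are pairwise negatively correlated, so by Chebyshev's inequality some heavy row survives with probability tending to one.

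Under a design of order $2m$, (3) shows that $\max dU_{ij}^2\ge t$ has probability at most $d^2(2m/t)^m$. The last two claims follow by taking $(m,t)=(\lceil\ln d\rceil,\ln^2d)$ and $(m,t)=(\lceil3/\gamma\rceil,d^\gamma)$. ∎

## 5. Symmetrization and Moment Correction

We prepare the converse with two reductions. Let $\mathcal P_d$ be the group of signed permutation matrices. Call a law on $O(d)$ *symmetric* if it is invariant under left and right multiplication by $\mathcal P_d$. For a left-invariant law $\eta$, write $\eta^+$ for $\eta$ conditioned on determinant $1$.

Let $\tilde\nu_K$ be the law of $PU$, where $U\sim\nu_K$ and $P$ is independent and uniform in $\mathcal P_d$. Conjugation by $\mathcal P_d$ preserves $\nu_K$. Therefore $\tilde\nu_K$ is symmetric and $\tilde\nu_K*\tilde\nu_{K'}=\tilde\nu_{K+K'}$.

**Lemma 2.** *If $K\ge5d\ln d$, then $\|\nu_K-\tilde\nu_K^+\|_{\rm TV}=O(d^{-1/4})$.*

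*Proof.* Let $U=G_K\cdots G_1\sim\nu_K$, and let $S$ be an independent uniform diagonal sign matrix of determinant $1$.

Add $\pi$ to each angle independently with probability $\frac12$, and move the resulting sign matrices to the left. This only changes signs of angles, which preserves their joint law. If the graph formed by the $K$ planes is connected, the accumulated sign matrix is distributed as $S$. The graph is disconnected with probability at most $\sum_{1\le j\le d/2}d^je^{-jK/d}=O(d^{-4})$. So $U$ and $SU$ are $O(d^{-4})$-close in law.

Next, let $Q_t$ be the identity or a quarter turn in the plane of $G_t$, according to a fair coin. Put $P_t=Q_1\cdots Q_t$. Given the past, the matrix

$$
P_tG_tP_{t-1}^{-1}=P_{t-1}(Q_tG_t)P_{t-1}^{-1}
$$

is a uniform Givens factor. Hence $P_KU\sim\nu_K$, and $SU$ has the law of $SP_KU$. It remains to show that, given $G_1,\dots,G_K$, the permutation underlying $P_K$ is on average close to uniform.

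In an irreducible representation $\lambda$ of the symmetric group, its conditional Fourier transform is a product of $K$ orthogonal projections. These are independent, with mean $\frac12(1+r_\lambda)I$, where $r_\lambda$ is the character ratio of a transposition. The expected $\chi^2$-distance from uniform is therefore

$$
\sum_{\lambda\text{ nontrivial}}(\dim\lambda)^2\Big(\frac{1+r_\lambda}2\Big)^K .
$$

The diagrams with first row $d-j$ have $r_\lambda\le1-j/d$, and their squared dimensions sum to at most $d^{2j}$ (Diaconis, 1988, Chapter 3D). The sum is at most $\sum_{j\ge1}d^{2j}e^{-jK/(2d)}=O(d^{-1/2})$. Taking a square root proves the claim. ∎

View a tensor in $(\mathbb R^d)^{\otimes k}$ as a function of $x\in[d]^k$. Let $\mathcal I_k$ be the span of the tensors that are a product of $\mathbf 1\{x_a=x_b\}$, for some $a\ne b$, and a function of the other $k-2$ indices. Its orthogonal complement $\mathcal H_k$ consists of the *traceless* tensors. Both spaces are $O(d)$-invariant. Put

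$$
M_k(\eta)=\mathbb E_\eta U^{\otimes k}\big|_{\mathcal H_k}.
$$

**Lemma 3.** *Let $\eta$ be a law on $SO(d)$, let $1\le D\le d/2$, and let $0<\kappa\le\frac12$. If*

$$
\|M_k(\eta)\|_F\le\Big(\frac{\kappa}{4D^2\sqrt d}\Big)^k\qquad(1\le k\le D),
$$

*then $\Delta_D(\eta)\le512\kappa$.*

*Proof.* When the $X_{ij}$ are orthonormal, $SO(d)$ has Ricci curvature $(d-2)/2$. The Bakry–Émery criterion gives $\|e^{-t\mathcal L}f\|_r\le\|f\|_2$ for $r-1\le e^{(d-2)t}$ (Bakry et al., 2014, Chapter 5). Together with (2), this yields

$$
\|f\|_r\le r^{2k}\|f\|_2\qquad(r\ge2,\ \deg f\le k\le d-2).
$$

Let $f\ge0$ have degree at most $D$ and Haar mean $1$. From $\|f\|_2\le\|f\|_1^{1/3}\|f\|_4^{2/3}$ we obtain $\|f\|_2\le256^D$. Let $r=2D$, with conjugate exponent $r'$. Interpolation gives $\|f\|_{r'}\le\|f\|_2^{1/D}\le256$. The component $f_k\in\mathcal V_k$ satisfies $\|f_k\|_2^2=\langle f,f_k\rangle\le\|f\|_{r'}\|f_k\|_r$. Hence

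$$
\|f_k\|_2\le256\,(4D^2)^k .
$$

The space $\mathcal I_k$ is a sum of copies of the $(k-2)$-th tensor power. So every representation belonging to $\mathcal V_k$ occurs in $\mathcal H_k$, and has dimension at most $d^k$. Schur orthogonality and Cauchy–Schwarz give

$$
|\mathbb E_\eta f_k|\le d^{k/2}\|M_k(\eta)\|_F\|f_k\|_2\le256\kappa^k .
$$

With $\epsilon=512\kappa$, the functional $(1+\epsilon)\mathbb E_\mu-\mathbb E_\eta$ is thus nonnegative on nonnegative polynomials of degree at most $D$. By the Riesz extension and representation theorems, it is given by a positive measure $\xi$ of mass $\epsilon$. Then $(\eta+\xi)/(1+\epsilon)$ is the required design. ∎

## 6. Moment Matching Above the Threshold

### 6.1 Weighted Tensor Norms

For a weight $\sigma\in(0,\infty)^d$, define the seminorm

$$
\|S\|_\sigma=\min_{S'\in S+\mathcal I_k}\ \max_{x\in[d]^k}\frac{|S'(x)|}{\sigma_{x_1}\cdots\sigma_{x_k}} .
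$$

The *pattern* of $x$ is the partition of $[k]$ into blocks of equal indices. There are at most $k^k$ patterns. The entries of a $\mathcal P_d$-invariant tensor depend only on the pattern, and vanish unless all blocks have even size.

**Lemma 4.** *Let $k\le d/2$, and let $T\in\mathcal H_k$ be $\mathcal P_d$-invariant with Euclidean norm $1$. For every tensor $S$ and weight $\sigma$,*

$$
|\langle T,S\rangle|\le\big(2k^2\|\sigma\|_8\big)^k\,\|S\|_\sigma .
$$

*Proof.* Let $\pi$ have $r$ blocks, all even, of which $n$ have size two. We claim that

$$
|T(\pi)|\le(2k)^rd^{-r/2-n/4}. \tag{4}
$$

For $n=0$, this holds because at least $(d/2)^r$ tuples have pattern $\pi$. Otherwise, take the trace over a block of size two. This gives

$$
(d-r+1)\,T(\pi)=-\sum_{\pi'}T(\pi'),
$$

where $\pi'$ ranges over the mergers of that block with another block. Each $\pi'$ has $r-1$ blocks, at least $n-2$ of them of size two. Since $|T(\pi)|\le(2k/d)\max_{\pi'}|T(\pi')|$, induction on $r$ proves (4).

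Hölder's inequality gives $\sum_j\sigma_j^2\le d^{3/4}\|\sigma\|_8^2$, and $\sum_j\sigma_j^m\le d^{1/2}\|\sigma\|_8^m$ for $m\ge4$. So the sum of $\prod_l\sigma_{x_l}$ over tuples of pattern $\pi$ is at most $d^{r/2+n/4}\|\sigma\|_8^k$. As $T\perp\mathcal I_k$, we may replace $S$ by its minimizing representative. Now use (4) and sum over patterns. ∎

We next transport a weight through a matrix $W\in O(d)$. Write $\langle u\rangle=d^{-1}\sum_ju_j$. Define $\sigma'$ by letting $(\sigma_i')^4$ be the smallest integer power of two that is at least

$$
(\ln d)^3\sum_jW_{ij}^4\big(\sigma_j^4+\langle\sigma^4\rangle\big). \tag{5}
$$

The sum lies between $\langle\sigma^4\rangle/d$ and $2d\langle\sigma^4\rangle$. Hence $\sigma'$ takes at most $q:=4\ln d$ values.

Call $W$ *balanced for $\sigma$* if, for every level set $A$ of $\sigma$ with value $\sigma_A$, and all rows $i,l$,

$$
\sigma_A^2\,\Big|\sum_{j\in A}W_{ij}W_{lj}-\frac{|A|}d\mathbf 1\{i=l\}\Big|\le\sigma_i'\sigma_l' . \tag{6}
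$$

Let $\mathcal P_\sigma\subset\mathcal P_d$ consist of the signed permutations that preserve each level set. Let $\Pi_\sigma$ be the average of $H^{\otimes k}$ over $H\in\mathcal P_\sigma$.

**Lemma 5.** *If $\sigma$ takes at most $q$ values and $W$ is balanced for $\sigma$, then for all $k$ and $S$,*

$$
\|W^{\otimes k}\Pi_\sigma S\|_{\sigma'}\le(qk^2)^k\|S\|_\sigma .
$$

*Proof.* Both operators preserve $\mathcal I_k$, so we may assume $|S(x)|\le\prod_l\sigma_{x_l}$. The tensor $\Pi_\sigma S$ obeys the same bound. It vanishes unless the pattern is even. Its entries depend only on the pattern and on the level set of each block, and there are at most $(qk)^k$ such types.

For a type with $r$ blocks, use inclusion–exclusion to remove the requirement that distinct blocks have distinct indices. The absolute values of the Möbius coefficients of the partition lattice sum to $r!\le k^k$. Terms that merge blocks from different level sets vanish. Thus $\Pi_\sigma S$ is a linear combination, with total absolute coefficient at most $(qk^2)^k$, of tensor products of factors

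$$
E_{m,A}=\sigma_A^m\sum_{j\in A}e_j^{\otimes m},\qquad m\text{ even}.
$$

Modulo $\mathcal I_k$, we may replace every factor $E_{2,A}$ by $E_{2,A}-\sigma_A^2\frac{|A|}dI$. After applying $W^{\otimes2}$, its $(i,l)$ entry is at most $\sigma_i'\sigma_l'$ in absolute value, by (6).

For $m\ge4$, Hölder's inequality and $\|\cdot\|_m\le\|\cdot\|_4$ give

$$
\big|(W^{\otimes m}E_{m,A})(y)\big|\le\prod_{l=1}^m\Big(\sum_jW_{y_lj}^4\sigma_j^4\Big)^{1/4}\le\prod_{l=1}^m\sigma'_{y_l}.
$$

Each product therefore has an image of $\sigma'$-seminorm at most $1$. ∎

For a random matrix $W$, put $m_p(W)=\mathbb E\|W^Te_1\|_4^{2p}$.

**Lemma 6.** *Fix a weight $\sigma$, and let $W$ have a symmetric law. Then $W$ is balanced for $\sigma$ with probability at least $1-1/d$. Moreover, for $2\le p\le4$,*

$$
\mathbb E\|\sigma'\|_{2p}^{2p}\le C(\ln d)^6\,m_p(W)\,\|\sigma\|_{2p}^{2p}.
$$

*Proof.* Realize $W$ by permuting the columns of a copy $W^0$ uniformly at random, and condition on $W^0$.

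Fix $A,i,l$ and put $z_j=W^0_{ij}W^0_{lj}$. Since $\sum_jz_j=\mathbf 1\{i=l\}$, the difference in (6) is the deviation of $\sum_{j\in A'}z_j$ from its mean, where $A'$ is a uniform set of size $|A|$. Put $V=\frac{|A|}d\sum_jz_j^2$, which we may assume is positive.

Bernstein's inequality remains valid for sampling without replacement (Hoeffding, 1963). For each $b\ge\sqrt V$, it shows that $\sum_{j\in A'}z_j\mathbf 1\{|z_j|\le b\}$ is within $Cb\ln d$ of its mean, except with probability $d^{-10}$. By a union bound over at most $d+1$ values, we may use the random level

$$
b=\max\Big\{\sqrt V,\ \max_{j\in A'}|z_j|\Big\}.
$$

This truncation leaves the sum unchanged and changes the mean by at most $V/b\le b$. So the original deviation is at most $Cb\ln d$.

Since $\sigma_A^4|A|/d\le\langle\sigma^4\rangle$, Cauchy–Schwarz and (5) give

$$
\sigma_A^4b^2\le\sum_jW_{ij}^2W_{lj}^2\big(\sigma_j^4+\langle\sigma^4\rangle\big)\le(\ln d)^{-3}(\sigma_i'\sigma_l')^2 .
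$$

This implies (6) for large $d$. A union bound over $A,i,l$ proves the first claim.

For the second, put $\theta=p/2\in[1,2]$ and $u=\sigma^4$. Fix a row $i$ and put $a=\sum_j(W^0_{ij})^4$. Let $Z_j=(W^0_{ij})^4u_{\pi(j)}$, where $\pi$ is a uniform permutation. Given $\pi(j)$, the mean of $\sum_{l\ne j}Z_l$ is at most $2a\langle u\rangle$. The function $x^{\theta-1}$ is subadditive and concave, so

$$
\mathbb E\Big(\sum_jZ_j\Big)^\theta\le\sum_j\mathbb EZ_j^\theta+\sum_j\mathbb E\Big[Z_j\Big(\sum_{l\ne j}Z_l\Big)^{\theta-1}\Big]\le3a^\theta\langle u^\theta\rangle .
$$

The other term in (5) satisfies $(a\langle u\rangle)^\theta\le a^\theta\langle u^\theta\rangle$. By symmetry, $\mathbb Ea^\theta=m_p(W)$ for every row. Summing over rows finishes the proof. ∎

These lemmas reduce moment matching for the whole matrix to one moment of a single row.

**Proposition 1.** *Fix an integer $R$, and fix $p\in[2,4]$ and $\gamma\in(0,1)$. Let $W_1,\dots,W_R$ be independent with symmetric laws, and suppose that*

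$$
\prod_{r=1}^Rm_p(W_r)\le d^{-1-p-\gamma}.
$$

*Then the law $\omega$ of $W_R\cdots W_1$ satisfies $\Delta_{\lfloor d^\delta\rfloor}(\omega^+)\le d^{-\delta}$, where $\delta=\gamma/(32R+112)$.*

*Proof.* Start from $\sigma^{(0)}=(1,\dots,1)$, and obtain $\sigma^{(r)}$ from $\sigma^{(r-1)}$ and $W_r$ by (5). Let $\mathcal G$ be the event that every $W_r$ is balanced for $\sigma^{(r-1)}$ and that $\|\sigma^{(R)}\|_{2p}^{2p}\le d^{-p-\gamma/2}$. Lemma 6 and Markov's inequality give $\mathbb P(\mathcal G^c)\le d^{-\gamma/3}$. On $\mathcal G$,

$$
\|\sigma^{(R)}\|_8\le\|\sigma^{(R)}\|_{2p}\le d^{-1/2-\gamma/16}.
$$

Given the $W_r$, choose independent uniform elements $H_r\in\mathcal P_{\sigma^{(r)}}$ and $P\in\mathcal P_d$. Set

$$
U=P\,(W_RH_{R-1})\cdots(W_2H_1)(W_1H_0).
$$

These variables can be revealed in the order $H_0,W_1,H_1,W_2,\dots$. Given everything revealed before $W_r$, the matrix $W_rH_{r-1}$ has the law of $W_r$. Hence $U\sim\omega$. Let $\eta$ be the law of $U$ given $\mathcal G$.

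The event $\mathcal G$ depends only on the $W_r$. Writing $\Pi$ for the average over $\mathcal P_d$, we have

$$
\mathbb E[U^{\otimes k}\mid W_1,\dots,W_R]=\Pi\,W_R^{\otimes k}\Pi_{\sigma^{(R-1)}}\cdots W_2^{\otimes k}\Pi_{\sigma^{(1)}}W_1^{\otimes k}\,\Pi .
$$

So $M_k(\eta)$ is supported on the $\mathcal P_d$-invariant part of $\mathcal H_k$, which has dimension at most $k^k$. A unit tensor has $\sigma^{(0)}$-seminorm at most $1$. We bound each matrix entry in an orthonormal basis by applying Lemma 5 $R$ times and then Lemma 4. For $k\le d/2$ this gives

$$
\|M_k(\eta)\|_F\le\Big(2k^3(qk^2)^R\,d^{-1/2-\gamma/16}\Big)^k .
$$

The law $\eta$ is left-invariant under $\mathcal P_d$. A monomial of degree $k<d$ omits some row, and flipping the sign of that row shows that $\mathbb E_\eta[\det(U)\,U^{\otimes k}]=0$. Thus $M_k(\eta^+)=M_k(\eta)$.

Apply Lemma 3 with $D=\lfloor d^\delta\rfloor$ and

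$$
\kappa=8D^5(qD^2)^Rd^{-\gamma/16}\le d^{-2\delta+o(1)}.
$$

Since $\|\eta^+-\omega^+\|_{\rm TV}\le2d^{-\gamma/3}$, the claim follows. ∎

### 6.2 Planted Factors

**Lemma 7.** *If $n\le d\ln d$ and $W\sim\tilde\nu_n$, then $m_{p_*}(W)\le C(\ln d)\,e^{-\psi(p_*)n/d}$.*

*Proof.* Write $p=p_*$. We may take the row to be a coordinate vector multiplied by $n$ random factors. Let $x_i(t)$ be its squared entries after $t$ factors, and put $S_s(t)=\sum_ix_i(t)^s$.

A factor in the plane $(i,j)$ replaces $x_i^s+x_j^s$ by a quantity with mean $2\,\mathbb E|\cos\alpha|^{2s}\,(x_i+x_j)^s$. For $s\in[2,4]$ and $x,y\in[0,1]$, we have $(x+y)^s\le x^s+y^s+Cxy$. Averaging over planes gives

$$
\mathbb E[S_s(t+1)\mid x(t)]\le\big(1-\psi(s)/d\big)S_s(t)+Cd^{-2}. \tag{7}
$$

Put $\beta=e^{-\psi(p)/d}$. By (1), $\beta^t\ge1/d$ for $t\le n$. Hence (7) implies $\mathbb ES_p(t)\le C\beta^t$.

Let $\theta=p/2$, and let $\Xi$ be the increment of $S_2$ at step $t+1$. Then $|\Xi|\le(x_i+x_j)^2$, so $\mathbb E|\Xi|^\theta\le(C/d)\,\mathbb ES_p(t)$. Moreover,

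$$
(S_2+\Xi)^\theta\le S_2^\theta+\theta S_2^{\theta-1}\Xi+|\Xi|^\theta .
$$

Using (7) with $s=2$, we find that $a_t=\mathbb ES_2(t)^\theta$ satisfies

$$
a_{t+1}\le\Big(1-\frac p{4d}\Big)a_t+\frac Cd\beta^t\le\beta a_t+\frac Cd\beta^t ,
$$

where the last step uses $\psi(p)\le p/4$. Therefore $m_p(W)=a_n\le(1+Cn/d)\beta^n$. ∎

**Theorem 2.** *For every $c>c_*$ there is $\delta>0$ such that, for all large $d$ and all $K\ge cd\ln d$,*

$$
\Delta_{\lfloor d^\delta\rfloor}(\nu_K)\le d^{-\delta}.
$$

*Proof.* By monotonicity, we may assume $c\le6$ and $K=6n$ with $n=\lfloor cd\ln d/6\rfloor$. Then $\tilde\nu_K$ is the law of a product of six independent samples from $\tilde\nu_n$. By Lemma 7, the product of their moments $m_{p_*}$ is at most $d^{-c\psi(p_*)+o(1)}$. Since $c\psi(p_*)>1+p_*$, Proposition 1 applies. Lemma 2 transfers its conclusion to $\nu_K$, after decreasing $\delta$. ∎

Together, Theorems 1 and 2 show that $\Delta_D(\nu_K)$ drops from $1$ to $0$ at $c_*d\ln d$ for every sequence $D\to\infty$ with $D=d^{o(1)}$.

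Theorem 2 also rules out weak separation, the criterion used by Pillai, Smith and Vaikuntanathan (2026). Let $f$ have degree at most $\lfloor d^\delta\rfloor/2$. Couple $U\sim\nu_K$ with a sample $U'$ from the design so that $\mathbb P(U\ne U')\le d^{-\delta}$. The mean and variance of $f(U')$ are the Haar ones. On $\{U=U'\}$, the centered versions of $f(U)$ and $f(U')$ differ by the difference of the means. Integrating over this event, and applying Cauchy–Schwarz on its complement, gives

$$
|\mathbb E_{\nu_K}f-\mathbb E_\mu f|\le2d^{-\delta/2}\Big(\sqrt{\operatorname{Var}_{\nu_K}f}+\sqrt{\operatorname{Var}_\mu f}\Big). \tag{8}
$$

## 7. Application: Bounded-Depth Classifiers

We now consider tests that are not polynomials in $U$. Fix an integer $L\ge\ln d$, a noise level $s\in[1/L,1]$, and any measurable encoding $Q:\mathbb R\to\{0,1\}^L$. For each matrix position $e$, the classifier receives

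$$
Y_e=Q\big(\sqrt d\,U_e+sZ_e\big),
$$

where the $Z_e$ are independent standard Gaussians. Circuits use AND, OR and NOT gates with unbounded fan-in.

Call a function *simple of complexity $m$* if it has the form

$$
\sum_{|T|\le m}\sum_y\mathbf 1\{Y_T=y\}\,f_{T,y}(U),
$$

where $T$ ranges over sets of positions, the $f_{T,y}$ are polynomials of degree at most $m$, and $\sum\|f_{T,y}\|_\infty\le e^m$. Sums and products of two such functions have complexity $2m$.

**Lemma 8.** *If $\Psi$ is simple of complexity $m\ge2$ and $\zeta$ is a design of order at least $(m/s)^C$, then $|\mathbb E_\zeta\Psi-\mathbb E_\mu\Psi|\le e^{-m}$.*

*Proof.* The probability $\mathbb P(Y_T=y\mid U)$ is a product of at most $m$ factors $g(\sqrt d\,U_e)$. Each has the form $g(x)=\mathbb E\phi(x+sZ)$ with $|\phi|\le1$. Put $n=5m$. In normalized Hermite polynomials $h_j$, Mehler's formula gives

$$
g(2\sqrt n\,t)=\sum_j\rho^ja_jh_j(t),\qquad|a_j|\le1,\quad\rho^2=\frac{4n}{4n+s^2}.
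$$

Cramér's inequality states that $|h_j(t)|\le2e^{t^2/4}$. Truncation at degree $\mathrm{poly}(n/s)$ therefore yields a polynomial $\tilde g$ with

$$
|g(x)-\tilde g(x)|\le\exp\big(-10n^2+x^2/(16n)\big).
$$

Let $x=\sqrt d\,U_e$. Since $\mathbb E_\mu e^{x^2/8}\le2$, we have $\|\tilde g(x)\|_{2n}\le2$ under $\mu$, and hence under $\zeta$. By (3), the event $x^2>60n^2$ has probability at most $3^{-10n^2}$ under both laws. Splitting on this event gives, under both laws,

$$
\|g(x)-\tilde g(x)\|_n\le e^{-10n^2+4n}+3^{1-5n}\le e^{-n}.
$$

Replace every factor $g$ by $\tilde g$. By Hölder's inequality, this changes either expectation of $\Psi$ by at most $e^mm2^me^{-n}\le e^{-m}/2$. The result is a polynomial in $U$ of degree $\mathrm{poly}(m/s)$, whose two expectations agree. ∎

The next lemma compensates for the dependence among the entries of a Haar matrix.

**Lemma 9.** *Let $F(U)=\mathbb E\phi(\sqrt d\,U+sZ)$, where $\phi:\mathbb R^{d\times d}\to[-1,1]$ is measurable. For every integer $n\ge1$, the projection of $F$ onto polynomials of degree at most $32n^3/s^2$ has $L^2(\mu)$ error at most $e^{-n}$.*

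*Proof.* Gaussian integration by parts and Bessel's inequality bound the Euclidean derivatives pointwise by $\|\nabla^jF\|_F\le\sqrt{j!}\,(\sqrt d/s)^j$.

Index the generators $X_{ij}$ by a single letter $a$. The chain rule gives

$$
X_{a_1}\cdots X_{a_n}F(U)=\sum_\pi\nabla^{|\pi|}F(U)\,[X_BU:B\in\pi],
$$

where $\pi$ ranges over the partitions of $[n]$, and $X_B$ is an ordered product of the matrices $X_{a_l}$ with $l\in B$.

We have $\sum_a\langle A,X_a\rangle^2\le2\|A\|_F^2$ and $\sum_aX_a^TX_a=(d-1)I$. Hence the linear map $A\mapsto(\langle A,X_BU\rangle)_{(a_l)_{l\in B}}$ has squared norm at most $2d^{|B|-1}$. Taking tensor products of these maps and summing over at most $n^n$ partitions gives

$$
\sum_{a_1,\dots,a_n}|X_{a_1}\cdots X_{a_n}F(U)|^2\le(2n^3d/s^2)^n .
$$

The derivatives are skew-adjoint and commute with $\mathcal L$, so the Haar mean of the left side is $\langle F,\mathcal L^nF\rangle$. By (2), the part of $F$ of degree greater than $32n^3/s^2$ has squared norm at most $8^{-n}\le e^{-2n}$. ∎

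We use two published facts about a circuit $f$ of depth $h$ and size $M$.

* **Fourier tails** (Linial, Mansour and Nisan, 1993). Under the uniform distribution, the Fourier weight of $f$ above degree $t$ is at most $2M\,2^{-t^{1/h}/20}$.
* **Certified approximation** (Braverman, 2010). For any input distribution and $\epsilon\in(0,\frac12)$, there are a polynomial $g$ in the input bits and a circuit $\mathcal E$ of depth $h+3$ such that $\mathbb P(\mathcal E=1)\le\epsilon$, and $g=f$ wherever $\mathcal E=0$. The degree of $g$, the logarithm of $\|g\|_\infty$, and the logarithm of the size of $\mathcal E$ are at most $(\log(M/\epsilon))^{O(h)}$.

**Proposition 2.** *For every $h$ there is $C$ such that the following holds. If $\zeta$ is a design of order at least $L^C$, then every circuit $f$ of depth $h$ and size at most $e^L$ satisfies*

$$
|\mathbb E_\zeta f(Y)-\mathbb E_\mu f(Y)|\le e^{-L}.
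$$

*Proof.* Put $\epsilon=e^{-L}/10$. Apply the second fact to the average of the two laws of $Y$, so that $\mathbb P(\mathcal E=1)\le\epsilon$ under each. We first construct a simple function $\tilde{\mathcal E}(U,Y)$ of complexity $\mathrm{poly}(L)$ with

$$
\|g\|_\infty\,\|\mathcal E-\tilde{\mathcal E}\|_2\le\epsilon\qquad\text{when }U\sim\mu. \tag{9}
$$

Given $U$, the $Y_e$ are independent, so $\mathcal E$ has an Efron–Stein decomposition $\sum_S\mathcal E_S$. We bound its tail by the reduction of Blais, O'Donnell and Wimmer (2010). Draw two conditionally independent copies of $Y$, and let uniform bits select between them at each position. As a function of these bits, $\mathcal E$ is a circuit of no greater size and depth. Its expected noise stability at correlation $\rho$ is

$$
\sum_S\Big(\frac{1+\rho}2\Big)^{|S|}\|\mathcal E_S\|_2^2 .
$$

Comparing powers of $\rho$ shows that $\sum_{|S|>2t}\|\mathcal E_S\|_2^2$ is at most twice its expected Fourier weight above degree $t$. By the first fact, truncating at some $2t=\mathrm{poly}(L)$ incurs at most half the error allowed in (9), for every $U$.

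Since $\mathcal E_S=\sum_{T\subset S}(-1)^{|S\setminus T|}\,\mathbb E[\mathcal E\mid U,Y_T]$, the truncation is a signed sum of $e^{\mathrm{poly}(L)}$ terms $\mathbf 1\{Y_T=y\}F_{T,y}(U)$. Each $F_{T,y}$ has the form considered in Lemma 9. Replacing it by its projection, with $n=\mathrm{poly}(L)$ large enough, gives (9).

The reproducing kernel of the polynomials of degree at most $k$ is constant on the diagonal, by invariance. Each projection of degree $k$ therefore has supremum norm at most $(d^2+1)^{k/2}$. So $\tilde{\mathcal E}$ is simple of complexity $\mathrm{poly}(L)$.

The multilinear coefficients of $g$ are at most $2^{\deg g}\|g\|_\infty$ in absolute value. Hence

$$
\Psi=\big(1-g\,(1-\tilde{\mathcal E})\big)^2
$$

is also simple of complexity $\mathrm{poly}(L)$. It is nonnegative, and it equals $1$ whenever $f=\mathcal E=0$. Lemma 8 gives

$$
\mathbb P_\zeta(f=0)\le\mathbb E_\zeta\Psi+\epsilon\le\mathbb E_\mu\Psi+2\epsilon .
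$$

As $g(1-\mathcal E)=f(1-\mathcal E)$, inequality (9) gives

$$
\mathbb E_\mu\Psi\le\big(\|1-f(1-\mathcal E)\|_2+\epsilon\big)^2\le\mathbb P_\mu(f=0)+4\epsilon .
$$

The same argument applied to $1-f$ completes the proof. ∎

**Theorem 3.** *Fix a depth $h$ and $c>c_*$. There is $\delta>0$ such that, for all large $d$, all $K\ge cd\ln d$ and $L=\lceil d^\delta\rceil$, every circuit $f$ of depth $h$ and size at most $\exp(d^\delta)$ satisfies*

$$
|\mathbb E_{\nu_K}f(Y)-\mathbb E_\mu f(Y)|\le d^{-\delta}.
$$

*Conversely, let $c<c_*$ and $K\le cd\ln d$, and let $Q$ encode the nearest integer in $[-d,d]$. Then a circuit of depth two and polynomial size distinguishes the two models with vanishing error.*

*Proof.* The first claim follows from Theorem 2 and Proposition 2, after decreasing $\delta$.

For the second, accept if some rounded entry is at least $\ln d$ in absolute value. Each comparison involves $O(\log d)$ bits, so the test is a disjunctive normal form of polynomial size. With probability tending to one, $\max_e|Z_e|=O(\sqrt{\ln d})$. Theorem 1 and (3) now give the claim. ∎

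The conjunction of two circuits is again a circuit. Proposition 2 therefore controls both the mean and the variance of a linear combination of circuits with total absolute coefficient at most $e^{L/4}$. Inequality (8) extends to such statistics, with an additive error $O(e^{-L/4})$. They include the entrywise $L_1$-criterion of Frerix and Bruna, evaluated on fixed-point encodings of the noisy entries.

## 8. Discussion

For low-degree polynomials and for bounded-depth circuits, the detection threshold of the planted Givens model is $(c_*+o(1))\,d\ln d$, or about $3.70\,d\log_2d$. Detection by exhaustive search remains possible for all $K=o(d^2/\log d)$. For these two classes, the gap suggested by Frerix and Bruna therefore exists, and it begins at an explicit point.

These results do not prove hardness for every polynomial-time algorithm, and closeness to a design cannot do so alone. For instance, Proposition 1 with $p=4$ applies to three Hadamard matrices interleaved with random signed permutations. The entries of that product are multiples of $d^{-3/2}$, which exact arithmetic detects.

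We leave three questions open. *(i)* Is $c_*$ also the threshold for all polynomial-time tests, under a standard cryptographic assumption? *(ii)* Our exponent $\delta$ tends to zero as $c\downarrow c_*$. Does the true exponent do so, or does it jump at the threshold? *(iii)* An algorithm that finds an accurate factorization with $o(d^2/\log d)$ factors yields a test. How close to $c_*d\ln d$ can an efficient factorization algorithm get?
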